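# SGD on Two-Layer Leaky Networks Can Stay at Chance Loss on Separable Multiclass Data, for Every Stepsize and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a leaky activation fits any linearly separable binary dataset, whatever its width, initialization and stepsize. For more classes, the known guarantees of this kind require the slope of the activation to be constant up to an error of the order of the margin. We show that no fixed leak can replace this requirement. For every $K\ge3$ and every leaky ReLU with slope below $1/4$, we construct one linearly separable $K$-class dataset on which, with high probability, the cross-entropy loss of stochastic gradient descent (SGD) eventually stays above $0.99\ln K$ forever. This holds for independently sampled minibatches, every constant stepsize, every width and standard bounded initializations. Convergence also fails for every other leak, and for leaky softplus, GELU and SiLU. We then identify exactly which datasets are safe for all activations with slopes in a given range. A system of linear inequalities decides whether the worst-case training time is polynomial or exponential. For three classes and margin $\gamma$, the critical slope is $1-2\sqrt3\,\gamma+O(\gamma^2)$.

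## 1 Introduction

Few convergence theorems for neural networks hold at every width and stepsize. A basic example concerns two-layer networks with a leaky activation on linearly separable data. Brutzkus et al. (2018) proved by a perceptron argument that SGD fits such data under the hinge loss, and Sarussi et al. (2021) treated the logistic loss. Building on Wu et al. (2024), Cai et al. (2024) showed that gradient descent (GD) on these networks tolerates arbitrarily large stepsizes and is accelerated by them. These results concern two classes, and any positive lower bound on the slope of the activation is enough for them.

Emmanouilidis et al. (2026a) carried this theory over to SGD with the multiclass cross-entropy loss. Emmanouilidis et al. (2026b) added permanent stability and an accelerated rate. Both works assume that the activation $\phi$ satisfies
$$\frac1{1+\gamma}<\alpha\le\phi'\le1,\tag{1}$$
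where $\gamma$ is the margin of the data. For small $\gamma$, condition (1) makes the network almost linear, and it excludes the leaks used in practice.

One might expect a better proof to remove (1). Even a spurious local minimum would not be an obstacle: a long run of one repeated sample makes its margin arbitrarily large, so SGD with independent sampling almost surely leaves every bounded set. This raises the following question.

> *Does SGD on a leaky two-layer network fit every linearly separable multiclass dataset, and if not, which datasets does it fit?*

We answer both parts.

- ⋆ **Permanent failure (Theorem 2.3).** For any $K\ge3$ and any leaky activation of ReLU type, there is a separable dataset on which SGD never converges, with probability as close to one as desired. The same dataset works for all stepsizes and widths. For leaky ReLU with slope below $1/4$, the loss stays essentially at or above that of uniform guessing.
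- ⋆ **Large stepsizes can be harmful (Proposition 2.4).** With the network, data and random initialization held fixed, SGD can succeed with stepsize one and fail with every sufficiently large stepsize.
- ⋆ **An exact criterion (Theorem 3.1).** We define a *gated margin*. If it is positive, SGD converges in polynomial time for all near-homogeneous activations with slopes in $[\alpha,1]$. If it is zero, the worst-case time is exponential.
- ⋆ **The critical slope (Corollary 3.2).** Condition (1) has the right order for every $K\ge3$. For $K=3$ we find the sharp leading constant.

## 2 SGD for Two-Layer Neural Networks

We are given samples $(x_i,y_i)_{i\le n}$ with $\|x_i\|\le1$ and $y_i\in[K]$, where repetitions are allowed. We use the mean-field network of Emmanouilidis et al. (2026a). Each class has $m$ neurons. Neuron $r$ has a class $k(r)$, a fixed sign $a_r\in\{\pm1\}$ and a trained weight $w_r$. The logits and the loss are
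$$f_k(W;x)=\frac1m\sum_{r:\,k(r)=k}a_r\,\phi(\langle w_r,x\rangle),\qquad L(W)=-\frac1n\sum_{i=1}^n\ln p_{y_i}(W;x_i),$$
where $p=\operatorname{softmax}(f)$. The batch $\mathcal B_t$ consists of $b$ independent uniform indices. A gradient step of size $m\eta$ reads
$$w_r(t+1)=w_r(t)+\frac\eta b\sum_{i\in\mathcal B_t}a_r\big(\mathbf 1\{y_i=k(r)\}-p_{k(r)}(W_t;x_i)\big)\,\phi'(\langle w_r(t),x_i\rangle)\,x_i.\tag{SGD}$$

### 2.1 Blanket Assumptions

**Assumption 2.1 (Separable data).** There are $\gamma>0$ and vectors $w_1^*,\dots,w_K^*$ with $\sum_k\|w_k^*\|^2=1$ such that $\langle w^*_{y_i}-w^*_j,x_i\rangle\ge\gamma$ for all $i$ and $j\ne y_i$.

**Assumption 2.2 (Leaky activation of ReLU type).** The function $\phi$ is Lipschitz and $0<\alpha\le\phi'\le1$. There are slopes $\beta_-<\beta_+$ and a constant $C_\phi$ such that $|\phi'(z)-\beta_{\operatorname{sign}z}|\le C_\phi e^{-|z|/C_\phi}$ for $z\neq0$.

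At a kink, $\phi'$ is any fixed value in $[\alpha,1]$. Assumption 2.2 covers the leaky ReLU $\max\{z,\alpha z\}$. It also covers the leaky softplus, GELU, SiLU and Huberized ReLU of Emmanouilidis et al. (2026a), with any leak.

### 2.2 Permanent Failure of SGD

**Theorem 2.3.** Fix $K\ge3$, an activation satisfying Assumption 2.2, a batch size $b\ge1$, and numbers $\sigma\ge1$ and $\delta\in(0,1/2)$. There are a dataset in dimension $4K^2-2K-1$ satisfying Assumption 2.1 and constants $c,C>0$ with the following property. Take any stepsize $\eta>0$, any width $m$, and any signs and initialization such that

- **(I1)** in every class, the fraction of positive signs is within $c$ of $1/2$;
- **(I2)** $\|w_r(0)\|\le\sigma+c\eta$ for all $r$, and $|f_k(W_0;x_i)|\le\sigma$ for all $k,i$.

With probability at least $1-\delta$, the following holds simultaneously for all $t\ge C(1+1/\eta)$.

**(a) No convergence.** $L(W_t)\ge c$.

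**(b) Chance-level loss.** If $\phi$ is a leaky ReLU with $\alpha<\frac{K-2}{2K-2}$, in particular if $\alpha<1/4$, the dataset can be chosen so that
$$L(W_t)\ge(1-\delta)\ln K.$$

The same conclusions hold deterministically for full-batch GD with any $\eta\le\sigma$.

The dataset is chosen before $\eta$ and $m$, so tuning them does not help. A linear classifier trained by SGD fits this dataset with any stepsize (Emmanouilidis et al., 2026a), and the leaky ReLU network can represent that classifier. The failure is therefore one of optimization. It does not contradict the earlier theorems, because the margin of our dataset violates (1).

Condition (I1) holds for equally split signs, and with high probability for random signs when $m$ is large. For $\sigma=2$ and small $c$, condition (I2) holds whenever all $\|w_r(0)\|\le1$. This includes the zero initialization and the uniform initialization on $[-d^{-1/2},d^{-1/2}]^d$ in dimension $d$.

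For $K=3$ the theorem also covers the usual network with one shared hidden layer and frozen random output weights,
$$f(x)=\frac2M\sum_{r\le M}\mathbf a_r\,\phi(\langle w_r,x\rangle),\qquad \mathbf a_r\text{ uniform in }\{\pm1\}^3.$$
The softmax ignores multiples of $(1,1,1)$, and modulo this vector each $\mathbf a_r$ equals $0$ or $\pm2e_k$. Our proof uses only that each pair of class and sign has $(1/2\pm c)m$ neurons. With $m=M/4$, this holds with high probability for large $M$.

### 2.3 The Trapping Mechanism

Suppose that all neurons of class $k$, of both signs, contain a large common vector $h_k$. Its contribution to $f_k$ cancels, but it fixes the slope $g_k(x)$ of these neurons at each input. The network then acts as the *gated linear model* $f_k(x)=g_k(x)\langle Y_k,x\rangle$. With two classes, such a model fits all linearly separable data. With three or more, we find separable *target* points on which its best prediction is the uniform one.

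The main task is to make SGD build the vectors $h_k$ itself and keep them despite the sampling noise. We add two kinds of *control* points, which the network does learn. On the *fast* controls, one forced mistake writes a known pattern of size $\Theta(\eta)$ into the weights. On the *slow* controls, margin growth writes a known pattern whose size is a large multiple of $\ln t$. The targets overlap the controls in such a way that these patterns add up to a multiple of $h_k$.

The trap therefore has depth of order $\eta+\ln t$. The fluctuations caused by the targets stay below a small fraction of this depth at all times. Appendix C gives the proof.

### 2.4 The Effect of the Stepsize

Condition (I2) admits large initial weights only when the stepsize is also large. Some such restriction is needed. Call an initialization *mirrored of radius $\rho$* if the neurons of each class come in quadruples $(w,+),(w,-),(-w,+),(-w,-)$, with each $w$ uniform on the sphere of radius $\rho$. The initial logits are then zero.

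**Proposition 2.4.** Let Assumption 2.1 hold, let $\phi$ be a leaky ReLU and fix $\delta>0$. For every sufficiently large $T$ there is $\rho_0$ with the following property. From a mirrored initialization of any width and any radius $\rho\ge\rho_0$, SGD with $\eta=1$ satisfies $\frac1T\sum_{t<T}L(W_t)\le\delta$ with probability at least $1-\delta$.

Now take the dataset of Theorem 2.3(b) and a large $T$. Stepsize one gives average loss at most $\delta$. From the same initialization, every stepsize $\eta\ge\max\{1,\rho/c\}$ gives average loss at least $(1-2\delta)\ln K$, and the loss never recovers.

## 3 An Exact Criterion for Convergence

We now ask which datasets are safe for all activations with slopes in $[\alpha,1]$. Define the *gated margin*
$$\gamma_\alpha=\max_{\sum_k\|u_k\|^2\le1}\ \min_{i,\ j\ne y_i}\ \min_{g,g'\in\{\alpha,1\}}\ \big(g\langle u_{y_i},x_i\rangle-g'\langle u_j,x_i\rangle\big)\ \ge0.$$
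Deciding whether $\gamma_\alpha>0$ is a linear feasibility problem.

For $R\ge1$, call an activation and an initialization *$R$-bounded* if $\alpha\le\phi'\le1$, $|\phi(z)-z\phi'(z)|\le R$ for all $z$, and $\|w_r(0)\|\le R$ for all $r$.

**Theorem 3.1.** Fix $\alpha\in(0,1)$ and a dataset satisfying Assumption 2.1.

1. **Polynomial time.** Suppose $\gamma_\alpha>0$. For every $R$-bounded activation and initialization, all widths, signs and batch sizes, and every $\eta>0$,
$$\frac1T\sum_{t<T}\mathbb E\,L(W_t)\le\frac{1+KR^2+\gamma_\alpha^{-2}\big(2R+\eta+\ln(1+K\eta T)\big)^2}{\eta T}.$$
2. **Exponential time.** Suppose $\gamma_\alpha=0$. There is $c>0$ such that the following holds for all large $R$ and all widths with equally split signs. For some smooth $R$-bounded activation and initialization, every $\eta\le cR$ and every sequence of batches, no iterate with $\eta t\le e^{cR}$ gives all samples a positive margin.

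For $\eta\le cR$, the worst-case value of $\eta t$ needed to fit a given dataset with constant probability is thus either $O(R^2)$ or at least $e^{cR}$.

### 3.1 The Critical Slope

**Corollary 3.2.** Consider datasets satisfying Assumption 2.1 with margin $\gamma$.

1. If $K=2$, then $\gamma_\alpha\ge\alpha\gamma$.
2. If $K=3$ and $\alpha>1/(1+2\sqrt3\,\gamma)$, then $\gamma_\alpha>0$.
3. If $K\ge3$ and $0<\alpha\le1-2\sqrt3\,\gamma$, some dataset of six unit vectors in the plane has $\gamma_\alpha=0$.

The effective margin $\alpha(1+\gamma)-1$ of Emmanouilidis et al. (2026a) is a lower bound on $\gamma_\alpha$. Their requirement $1-\alpha=O(\gamma)$ therefore has the optimal order for every $K\ge3$. For $K=3$, items 2 and 3 agree up to $O(\gamma^2)$.

## 4 Conclusion

The convergence of leaky two-layer networks on all linearly separable data is special to two classes. With more classes, SGD can fail permanently at every stepsize and width, and the gated margin determines when a uniform polynomial guarantee is possible.

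Theorem 2.3 is a worst-case statement. Its dataset has a very small margin and inputs of very different norms, and we have not optimized the constants. Like the multiclass theory it addresses, it concerns networks with a frozen output layer and no biases. Trained output layers, normalized inputs, and unbounded initializations at unbounded width are not covered.

# Supplemental Material

## A Additional Related Work

**Multiclass landscapes.** Laurent and von Brecht (2018) study leaky networks with the hinge loss. They observe that their benign description of the critical points for two classes does not extend to the multiclass hinge loss. That observation concerns the loss surface. Theorem 2.3 concerns the whole trajectory of randomly sampled SGD from a standard initialization.

**Failure at large width.** Boursier and Flammarion (2024) give a regression problem on which ReLU networks with small initialization converge to a spurious stationary point, however wide they are. Brutzkus et al. (2018) construct failures for ReLU on separable binary data, based on inactive neurons. In our setting every neuron has slope at least $\alpha$ on every input.

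**Lazy training.** Wide networks converge when most activation patterns stay fixed (Li and Liang, 2018; Ji and Telgarsky, 2020; Wu et al., 2024). Proposition 2.4 is a simple instance of this principle, included for comparison.

**Tools.** Lemma B.1 is a form of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005; see also Aharoni et al., 1984). Lemma B.2 is the comparator argument of Wu et al. (2024) and Cai et al. (2024), in the linearized form of Emmanouilidis et al. (2026a). The logarithmic growth of margins behind the slow controls goes back to Soudry et al. (2018). We prove the versions that we use.

## B Preparatory Lemmas

**Lemma B.1 (Bounded cycling).** For every finite set of vectors $\Psi$ there is $C_\Psi$ with the following property. Let $\Theta>0$ and $Y_{s+1}=Y_s+\sum_{\psi\in\Psi}c_{s,\psi}\psi$ with $0\le c_{s,\psi}\le\Theta$. Let $V$ be the sum of the $c_{s,\psi}$ with $s<t$ and $\langle Y_s,\psi\rangle>\Theta$. Then
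$$\|Y_t\|\le\|Y_0\|+C_\Psi(\Theta+V).$$

*Proof.* Rescale so that $\Theta=1$, and split each step into single moves $Y\mapsto Y'=Y+c\psi$. A move not counted in $V$ satisfies $\langle Y',\psi\rangle\le C_0$, where $C_0$ depends only on $\Psi$. Hence it also satisfies $\|Y'\|^2\le\|Y\|^2+2C_0$.

For constants $0=r_0<r_1<\cdots$ chosen below, let
$$\Phi(Y)=\max_F\big\{\operatorname{dist}(Y,F)^2+r_{\dim F}\big\},$$
where $F$ ranges over the subspaces spanned by subsets of $\Psi$, including $\{0\}$. The function $\sqrt\Phi$ is 1-Lipschitz and lies between $\|Y\|$ and $\|Y\|$ plus a constant. It therefore suffices to show that uncounted moves do not increase $\Phi$.

Fix $F$ of dimension $i$. If $\psi\in F$, its term is unchanged. Otherwise let $F'=F+\mathbb R\psi$, let $e$ be the unit vector in $F'\cap F^\perp$ with $\langle e,\psi\rangle>0$, and put $z=\langle Y',e\rangle$. Then
$$\operatorname{dist}(Y',F)^2=\operatorname{dist}(Y,F')^2+z^2,\qquad z\ge\langle Y,e\rangle.$$
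If $z\le0$, the term of $F$ does not increase. If $z^2\le r_{i+1}-r_i$, the new term of $F$ is at most the old term of $F'$.

In the remaining case $z>\sqrt{r_{i+1}-r_i}$, and
$$C_0\ge\langle Y',\psi\rangle\ge z\langle e,\psi\rangle-\|\psi\|\,\|P_FY'\|.$$
There are finitely many pairs $(F,\psi)$, so we can choose $r_{i+1}$ large enough that this forces $\|P_FY'\|^2\ge r_i+2C_0$. The new term of $F$ is then $\|Y'\|^2-\|P_FY'\|^2+r_i\le\|Y\|^2\le\Phi(Y)$. ∎

**Lemma B.2 (Comparator bound).** Let $0\le\phi'\le1$. Fix $\widehat W$, a direction $V$ with $\|V\|^2\le m$, and $\tilde\gamma,\kappa>0$. Suppose that for every sequence of batches and all $t<T$, $i$, $k$ and $j\ne y_i$,
$$\langle\nabla f_{y_i}(W_t;x_i)-\nabla f_j(W_t;x_i),V\rangle\ge\tilde\gamma,\qquad\big|f_k(W_t;x_i)-\langle\nabla f_k(W_t;x_i),W_t-\widehat W\rangle\big|\le\kappa.$$
Then, with $D=\ln(1+K\eta T)$,
$$\frac1T\sum_{t<T}\mathbb E\,L(W_t)\le\frac{1+\|W_0-\widehat W\|^2/m+(D+2\kappa+\eta)^2/\tilde\gamma^2}{\eta T}.$$

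*Proof.* Let $L_t$ be the batch loss at $W_t$, $g_t$ its gradient, and $G_t\le1$ the batch average of $1-p_{y_i}$. Then $\|g_t\|^2\le2G_t/m$ and $\langle g_t,V\rangle\le-\tilde\gamma G_t$.

Put $U_1=\widehat W+(D+2\kappa)V/\tilde\gamma$ and $U=U_1+\eta V/\tilde\gamma$. The logits linearized at $W_t$ and evaluated at $U_1$ have all margins at least $D$. Convexity of the loss in the logits gives $\langle g_t,U_1-W_t\rangle\le Ke^{-D}-L_t$. Also $2m\eta\langle g_t,U-U_1\rangle+m^2\eta^2\|g_t\|^2\le0$. Hence
$$\|W_{t+1}-U\|^2\le\|W_t-U\|^2+2m\eta\,(Ke^{-D}-L_t).$$
Sum over $t<T$ and take expectations. ∎

## C Proofs for Permanent Failure

### C.1 Notation

We treat cases (a) and (b) of Theorem 2.3 together. In case (b), $\beta_-=\alpha$ and $\beta_+=1$. Assumption 2.2 implies $\phi(z)=\beta_{\operatorname{sign}z}\,z+O(1)$.

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K,\phi,b,\sigma,\delta$, and may change from line to line. The construction has one parameter $\varepsilon$, with $1/\varepsilon$ an integer. It is taken sufficiently small in terms of these constants. Set
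$$\nu=\varepsilon^7,\quad\tau_*=\varepsilon^{-3},\quad\bar\eta=\min\{\eta,1\},\quad\hat\eta=\max\{\eta,1\},\quad\tau_t=\ln(1+\bar\eta t),\quad t_0=\min\{t:\tau_t\ge\tau_*\}.$$
Thus $t_0\ge e^{\tau_*}-1$ and $\bar\eta t_0\le e^{\tau_*}$. We use the nondecreasing scales
$$D_t=\frac{\tau_t}\nu,\qquad R_t=\eta+\frac{\max\{\tau_t,\tau_*\}}\nu,\qquad E_t=\varepsilon^2R_t,\qquad\Theta_t=\varepsilon^3R_t,\qquad\Gamma_t=\tau_t+2\nu E_t.$$
For $t\ge t_0$ we have $R_t=\eta+D_t$. For all $t$,
$$\nu E_t\ge1/\varepsilon,\qquad1\le\Gamma_t\le2\nu R_t,\qquad\sum_{s\ge0}\eta e^{-\Gamma_s}\le1.\tag{2}$$
For the last bound, $\nu E_s\ge\varepsilon^9\eta+1/\varepsilon$ gives $\hat\eta e^{-\nu E_s}\le\varepsilon^{-9}e^{-1/\varepsilon}$. Moreover $\nu E_s\ge\varepsilon^2\tau_s$ gives $\sum_s\bar\eta e^{-\tau_s-\nu E_s}\le1+\varepsilon^{-2}$, and $\eta=\hat\eta\bar\eta$.

We take the constant $c$ of the theorem to be at most $\varepsilon^3$. Then $\|w_r(0)\|\le\Theta_0$, and each *type* $(k(r),a_r)$ has $(1/2+O(\varepsilon^2))m$ neurons.

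For $y\ne j$, define
$$v_{yj}[r]=\begin{cases}\beta_+&\text{if $r$ has type $(y,+)$ or $(j,-)$},\\-\beta_-&\text{if $r$ has type $(y,-)$ or $(j,+)$},\\0&\text{otherwise.}\end{cases}$$

### C.2 The Dataset

Let $c_1,\dots,c_K\in\mathbb R^{K-1}$ be the vertices of a regular simplex centered at the origin. Call $\xi=(z,\zeta)\in\mathbb R^{K-1}\times\mathbb R^K$ *admissible with label $y$* if $\langle c_y,z\rangle>\langle c_j,z\rangle$ for all $j\ne y$ and no coordinate of $\zeta$ vanishes.

Let $h_k=(0,e_k)$, and define the gate $g_k(\xi)=\beta_{\operatorname{sign}\langle h_k,\xi\rangle}$. For $Y=(Y_1,\dots,Y_K)$, the gated linear model has logits $g_k(\xi)\langle Y_k,\xi\rangle$. Its margins define vectors $\psi_{\xi,j}$ by
$$\langle Y,\psi_{\xi,j}\rangle=g_y(\xi)\langle Y_y,\xi\rangle-g_j(\xi)\langle Y_j,\xi\rangle,\qquad j\ne y.$$

**Lemma C.1.** There is a finite list $\Xi$ of admissible vectors of norm at most one such that every $Y\ne0$ has $\langle Y,\psi_{\xi,j}\rangle<0$ for some $\xi\in\Xi$ and some $j$. In case (b), the average cross-entropy $\mathcal L(Y)$ of the gated linear model on $\Xi$ also satisfies
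$$\mathcal L(Y)\ge\ln K,\qquad\langle Y,\nabla\mathcal L(Y)\rangle\ge c\|Y\|\min\{1,\|Y\|\},\qquad\|\nabla\mathcal L(Y)\|\le C\min\{1,\|Y\|\}.\tag{3}$$

*Proof.* Put $\bar\psi_\xi=\sum_{j\ne y}\psi_{\xi,j}$. Suppose that $\langle Y,\bar\psi_\xi\rangle\ge0$ for all admissible $\xi$, and write $Y_k=(Y_k',Y_k'')$.

Let $z\to0$ within each class in turn. Each of the $K$ numbers $g_k\langle Y_k'',\zeta\rangle$ is then at least their mean, so they are equal. Taking $\zeta$ in the positive orthant shows that all $Y_k''$ coincide. An orthant with mixed signs shows that they vanish.

Now $\zeta$ only selects the gates, which can be chosen freely in $\{\beta_-,\beta_+\}^K$. By continuity, the inequalities extend to $z=-c_l$ with any label $y\ne l$. Let $G_{kl}=\langle Y_k',-c_l\rangle$. Each row of $G$ sums to zero, and $G=0$ implies $Y=0$.

*Case (a).* Suppose that all $\langle Y,\psi_{\xi,j}\rangle\ge0$, so that the above applies. Equal gates show that the off-diagonal entries of column $l$ share a value $G_l\ge G_{ll}$. For distinct $y,j,l$, unequal gates give $\beta_-G_l\ge\beta_+G_l$, so $G_l\le0$. All entries of $G$ are nonpositive, and hence $G=0$. Compactness of the unit sphere now yields a finite list $\Xi$, which we scale down.

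*Case (b).* For $y\ne l$, use first equal gates, and then gate $\alpha$ on classes $y,l$ and gate $1$ on the others. This gives
$$I_{yl}:=KG_{yl}-\sum_kG_{kl}\ge0,\qquad J_{yl}:=\alpha I_{yl}-(1-\alpha)\sum_{j\ne y,l}G_{jl}\ge0.$$
Summing over $y\ne l$,
$$\sum I_{yl}=-K\operatorname{tr}G,\qquad\sum J_{yl}=\big(K-2-2\alpha(K-1)\big)\operatorname{tr}G.$$
The last coefficient is positive, so $\operatorname{tr}G=0$ and all $I_{yl},J_{yl}$ vanish. The equations $I_{yl}=0$ make each column constant. The equations $J_{yl}=0$ then give $G=0$.

By compactness, finitely many $\bar\psi_\xi$ positively span the whole space. Some combination of them with strictly positive coefficients is therefore zero. Since $\bar\psi_\xi$ is positively homogeneous in $\xi$, we can rescale the vectors so that $\|\xi\|\le1$ and $\sum_{\xi\in\Xi}\bar\psi_\xi=0$. This says that $\nabla\mathcal L(0)=0$.

The Hessian of $\mathcal L$ is positive definite because the $\psi_{\xi,j}$ span the space. Thus $\mathcal L-\ln K$ grows quadratically on the unit ball and, by convexity, at least linearly outside it. Convexity and the boundedness of the gradient and Hessian give (3). ∎

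**Controls.** The input space is $\mathbb R^{2K-1}$ together with $2K(K-1)$ orthogonal planes, called *blocks*. Each ordered pair $y\ne j$ has one *fast* block with scale $\rho=1$ and one *slow* block with scale $\rho=\nu$. A block $(y,j)$ with orthonormal basis $e,e'$ contains two control points:

- the *leader* $\rho e$, with label $j$;
- the *follower* $\rho(\sqrt{1-\varepsilon^2}\,e'+\varepsilon e)$, with label $y$.

**Overlaps.** Let $S=(\beta_+^2+\beta_-^2)/2$ and $P=\beta_+\beta_-$. Define $\Lambda,\Lambda'$ by the linear system
$$S(\Sigma+\Lambda)=1+\frac{\varepsilon P}S,\qquad S(\Sigma+\Lambda')=1-\frac{\varepsilon(S-P)}{KS},\qquad\Sigma=\Lambda+(K-2)\Lambda'.\tag{4}$$
Both numbers equal $1/(KS)+O(\varepsilon)$, and $\Lambda-\Lambda'\ge c\varepsilon$. Put
$$\tilde v_{yj}=\Lambda v_{yj}+\Lambda'\sum_{l\ne y,j}v_{yl},\qquad u_{yj}=\frac{h_y+h_j-\frac1{K-1}\sum_kh_k}{(\beta_+-\beta_-)(K-2)}.$$
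We have $u_{yj}=u_{jy}$ and $(\beta_+-\beta_-)\sum_{j\ne k}u_{kj}=h_k$. Also $v_{kj}[r]+v_{jk}[r]=\beta_+-\beta_-$ whenever $k(r)=k$.

For fixed $y$, the matrix taking $(v_{yj})_j$ to $(\tilde v_{yj})_j$ is $(\Lambda-\Lambda')I+\Lambda'\mathbf 1\mathbf 1^\top$. Its inverse has norm $O(1/\varepsilon)$. Hence there are vectors $\tilde u_{yj}$ of norm $O(1/\varepsilon)$ such that, for every neuron,
$$\sum_{y\ne j}\tilde v_{yj}[r]\,\tilde u_{yj}=\sum_{y\ne j}v_{yj}[r]\,u_{yj}=\sum_{y\ne j}v_{jy}[r]\,u_{yj}=h_{k(r)}.\tag{5}$$

Define a linear map $A$ from $\mathbb R^{2K-1}$ to the input space through its transpose. The map $A^\top$ is the identity on $\mathbb R^{2K-1}$ and sends each $e$ to zero. It sends $e'$ to $-\varepsilon^2b\,u_{yj}$ in the fast block $(y,j)$, and to $\varepsilon^2\tilde u_{yj}$ in the slow one. The component of $A$ in the blocks has norm $O(\varepsilon)$, so $A^\top A=I+O(\varepsilon^2)$.

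**Targets and frequencies.** The targets are the points $\theta A\xi$ for $\xi\in\Xi$, with the labels of $\Xi$. They have equal frequencies, with a positive rational total $\mu$. We choose

- in case (a), $\theta=\varepsilon^3$ and $\mu\le e^{-2\tau_*}$;
- in case (b), $\theta=e^{-2\tau_*}$ and $1-\delta\le\mu\le1-\delta/2$.

The controls share the remaining mass, each fast follower being $\varepsilon$ times as frequent as each of the other controls. Those others have frequency at least $c_0=\delta/(8K^2)$. The frequencies are realized by repetition.

All points have norm at most one. The dataset is linearly separable. Indeed, the controls are linearly independent, so the block coordinates of $w_k^*$ can be chosen to classify them. The remaining coordinates can then be chosen so that $A^\top w_k^*=(c_k,0)$, which classifies the targets. Finally, normalize.

### C.3 The Sampling Event

Let $\pi_s(x)$ be the fraction of batch $s$ occupied by the point $x$. Collecting the updates by their source, write
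$$w_r(t)=w_r(0)+\sum_{x\text{ control}}q_{x,r}(t)\,\frac x{\|x\|}+A\Delta_r(t).\tag{6}$$
Define an adapted process by $Y(t_0)=0$ and
$$Y(s+1)=Y(s)+\eta\theta\sum_{\xi\in\Xi}\sum_{j\ne y}\pi_s(\theta A\xi)\,p_j(W_s;\theta A\xi)\,\psi_{\xi,j}.\tag{7}$$
Its increments have norm at most $\sqrt2\,\eta\theta$. If neuron $r$ has slope $g_{k(r)}(\xi)$ on every target at time $s$, then the increment of $\Delta_r$ equals $a_r$ times that of $Y_{k(r)}$.

Let $\mathcal F_s$ be the history before batch $s$, and set
$$X_s=\frac{\big\langle Y(s),\,Y(s+1)-\mathbb E[Y(s+1)\mid\mathcal F_s]\big\rangle}{\eta\theta\,\|Y(s)\|},$$
with $X_s=0$ if $Y(s)=0$. These are martingale differences bounded by $3$. We work on the event where the following hold.

- **(S1)** $\sum_{t/2\le s<t}\pi_s(x)\ge c_0t/4$ for every slow control $x$ and every $t\ge e^{1/\varepsilon}-1$.
- **(S2)** $\bar\eta\theta\sum_{s<t_0}\sum_{x\text{ target}}\pi_s(x)\le\varepsilon^3$.
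- **(S3)** Each fast follower is first drawn before $t_0$, in a later batch than the first draw of its leader, and only once in that batch.
- **(S4)** $\sum_{i=s}^{t-1}X_i\le9\sqrt{(t-s)\ln t}$ for all $t_0\le s\le t$.

As $\varepsilon\to0$, the probability of this event tends to one, uniformly in $\eta$, $m$ and $W_0$:

- (S1) follows from Hoeffding's inequality and a union bound.
- (S2) always holds in case (b). In case (a) it fails with probability at most $\bar\eta t_0\mu\le e^{-\tau_*}$, by Markov's inequality.
- (S3) fails with probability $O(\varepsilon)$. Leaders have frequency at least $c_0$, fast followers have frequency between $c_0\varepsilon$ and $\varepsilon$, and $t_0\ge e^{\tau_*}-1$.
- (S4) fails for a given pair $(s,t)$ with probability at most $t^{-4}$, by Azuma's inequality.

We fix $\varepsilon$ small enough that the event has probability at least $1-\delta$. The rest of the proof is pathwise. It is an induction on the statement
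$$H(t):\qquad\|\Delta_r(s)\|\le\varepsilon^{5/2}R_s\quad\text{for all $r$ and all }s\le t.$$
By (S2), $\|\Delta_r(s)\|\le\varepsilon^3\hat\eta\le\Theta_0$ for $s\le t_0$. In particular, $H(t_0)$ holds.

### C.4 Dynamics of the Controls

Fix a control $x$ with scale $\rho$ and label $y$, and write $q_r=q_{x,r}$. For $k\ne y$, let
$$M_k(s)=f_y(W_s;x)-f_k(W_s;x),\qquad\lambda_k(t)=\eta\rho\sum_{s<t}\pi_s(x)\,p_k(W_s;x),\qquad\lambda_y=\sum_{k\ne y}\lambda_k.$$
Each $\lambda_k$ is nondecreasing, with increments at most $\eta\rho$. Since $p_k\le e^{-M_k}$, (2) gives for $k\ne y$:
$$\text{the steps with }M_k(s)>\Gamma_s\text{ contribute at most $1$ in total to }\lambda_k.\tag{8}$$

Let $d_r=a_r$ if $k(r)=y$, and $d_r=-a_r$ otherwise. Define the *offset* $o_r$ by $\langle w_r,x\rangle=\rho(q_r+o_r)$. The update rule becomes
$$q_r(s+1)-q_r(s)=d_r\,\phi'\big(\rho(q_r(s)+o_r(s))\big)\,\big(\lambda_{k(r)}(s+1)-\lambda_{k(r)}(s)\big).\tag{9}$$
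Hence $\alpha\lambda_{k(r)}\le d_rq_r\le\lambda_{k(r)}$, and
$$M_k=\frac1m\sum_{k(r)\in\{y,k\}}d_r\,\phi\big(\rho(q_r+o_r)\big)\ \ge\ c\rho\lambda_y-C\rho\max_r|o_r|-C.\tag{10}$$
Let $q_r'$ belong to the other control of the same block. Under $H(t)$, decomposition (6) gives
$$o_r(s)=\varepsilon q_r'(s)+O(\Theta_s),\qquad s\le t.\tag{11}$$

**Lemma C.2 (A priori bound).** Under $H(t)$, every slow control has $\lambda_y(t)=O(D_t+E_t)$, and every fast control has $\lambda_y(t)=O(\eta+\Theta_t)$.

*Proof.* Apply (10) and (11) at the last time $s<t$ with $\min_kM_k(s)\le\Gamma_s$, and (8) to the later steps. If there is no such time, use (8) alone. This gives
$$\lambda_y(t)\le C\big(\Gamma_t/\rho+\eta\rho+\Theta_t+\varepsilon\lambda'(t)\big),$$
where $\lambda'$ is the corresponding total for the other control of the block. Add the inequalities for the two controls and absorb the last terms. The claim follows from (2). ∎

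**Lemma C.3 (Tracking).** Assume $H(t)$. Fix a slow control, a number $\mathcal E\ge E_t$, and numbers $\Lambda_k\in[0,C]$ for $k\ne y$. Put $\tilde\lambda_k(s)=\lambda_k(s)-\Lambda_kD_s$ and $\tilde\lambda_y=\sum_{k\ne y}\tilde\lambda_k$. Suppose that
$$M_k(s)/\nu=D_s+S\big(\tilde\lambda_y(s)+\tilde\lambda_k(s)\big)+O(\mathcal E)\qquad\text{for all }s\le t,\ k\ne y.\tag{12}$$
Then $\tilde\lambda_k(t)=O(\mathcal E)$ for all $k$.

*Proof.* We first show that
$$\tilde\lambda_y(s)+\tilde\lambda_k(s)\ge-C\mathcal E\qquad\text{for all }s\le t,\ k\ne y.\tag{13}$$
If $\tau_s<1/\varepsilon$, then $D_s\le E_s$ and (13) is immediate. Otherwise let $\chi=\varepsilon^2\max\{\tau_s,\tau_*\}$, which lies in $[1/\varepsilon,\tau_s]$.

We claim that some $s'\in[s/2,s)$ has $M_k(s')\ge\tau_s-\chi$ for all $k\ne y$. If not, then $1-p_y\ge\frac12e^{\chi-\tau_s}$ throughout this interval, and (S1) gives $\lambda_y(s)\ge c\nu\hat\eta e^\chi$. But Lemma C.2 gives $\lambda_y(s)=O(R_s)=O(\varepsilon^{-9}\hat\eta\chi)$. Together these imply $e^\chi/\chi=O(\varepsilon^{-16})$, which is false for small $\varepsilon$.

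Since $\chi\le\nu E_s$, hypothesis (12) gives (13) at time $s'$. It transfers to time $s$ because the $\lambda_k$ are nondecreasing and $D_s-D_{s'}\le1/\nu\le E_t$.

Summing (13) over $k$ gives $\tilde\lambda_y\ge-C\mathcal E$. At any time $s\le t$ with $M_k(s)\le\Gamma_s$, (12) then gives $\tilde\lambda_k(s)\le C\mathcal E$. From the last such time until $t$, or from time zero if there is none, $\lambda_k$ grows by at most $\eta\nu+1\le2E_t$, by (8). Hence $\tilde\lambda_k(t)\le C\mathcal E$ for all $k$. The matching lower bounds follow from (13). ∎

**Lemma C.4 (Slow blocks).** Under $H(t)$, the follower of the slow block $(y,j)$ satisfies
$$q_r(t)=D_t\,\tilde v_{yj}[r]+O(E_t).$$

*Proof.* By (2) and Assumption 2.2,
$$d_r(q_r+o_r)\ge E_t\quad\Longrightarrow\quad\phi'\big(\nu(q_r+o_r)\big)=\beta_{d_r}+O(\varepsilon^2).\tag{14}$$

*A rough estimate.* Consider any slow control, and call its label $y$. Let $\mathcal E=\varepsilon D_t+E_t$. By (11) and Lemma C.2, all offsets up to time $t$ are $O(\mathcal E)$. So (14) applies once $\lambda_{k(r)}\ge C\mathcal E$, and the earlier increments in (9) sum to $O(\mathcal E)$. For $s\le t$ we obtain
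$$q_r(s)=\sum_{k\ne y}\lambda_k(s)\,v_{yk}[r]+O(\mathcal E).\tag{15}$$
Substitute (15) into the formula for $M_k$ in (10). The imbalance of the types and the $O(1)$ error in $\phi$ each contribute $O(\nu E_t)$, so
$$M_k(s)/\nu=S\big(\lambda_y(s)+\lambda_k(s)\big)+O(\mathcal E).$$
This is (12) with $\Lambda_k=1/(KS)$. Apply Lemma C.3, and repeat the argument with each $s\le t$ as the horizon. For $k\ne y$ we get
$$\lambda_k(s)=\frac{D_s}{KS}+O(\varepsilon D_s+E_s),\qquad q_r(s)=\frac{D_s}{KS}\sum_{k\ne y}v_{yk}[r]+O(\varepsilon D_s+E_s).\tag{16}$$

*The refined estimate.* Apply (16) to the leader, whose label is $j$. By (11), the offsets of the follower are
$$o_r(s)=\frac{\varepsilon D_s}{KS}\sum_{k\ne j}v_{jk}[r]+O(E_s).\tag{17}$$
By (16) and (17), the premise of (14) holds for the follower whenever $D_s\ge CE_t$. At earlier times, $\lambda_k$, $q_r$ and $o_r$ are all $O(E_t)$. Hence, for all $s\le t$, (15) holds for the follower with error $O(E_t)$, and
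$$\phi\big(\nu(q_r+o_r)\big)=\nu\beta_{d_r}(q_r+o_r)+O(\nu E_t).$$

The main term of (17) contributes to $f_k/\nu$ the amount $\varepsilon D_s/(KS)$ times
$$(K-1)P\quad\text{for }k=j,\qquad-P\quad\text{for }k=y,\qquad-S\quad\text{for all other }k,$$
up to $O(E_t)$. Therefore
$$M_k(s)/\nu=S\big(\lambda_y(s)+\lambda_k(s)\big)+\omega_kD_s+O(E_t),$$
where $\omega_j=-\varepsilon P/S$ and $\omega_l=\varepsilon(S-P)/(KS)$ for $l\ne y,j$. By (4), this is (12) with $\Lambda_j=\Lambda$, $\Lambda_l=\Lambda'$ and $\mathcal E=E_t$. Lemma C.3 and (15) finish the proof. ∎

**Lemma C.5 (Fast blocks).** Let $t\ge t_0$. Under $H(t)$, the follower of the fast block $(y,j)$ satisfies
$$q_r(t)=-\frac\eta b\,v_{jy}[r]+O(E_t).$$

*Proof.* If $\eta\le E_t$, this follows from Lemma C.2. Assume $\eta>E_t$. Then $\eta>\varepsilon^{-8}$ and $\Gamma_t\le\Theta_t\le\varepsilon\eta$. By (11) and Lemma C.2, all offsets in the block are $O(\varepsilon\eta)$ up to time $t$.

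The leader is orthogonal to every other point except its follower. By (S3), it still has its initial logits when first drawn. Condition (I2) then gives $p_k\ge e^{-2\sigma}/K$ for all $k$. From the next step on, $d_r'q_r'\ge c\eta$ for all $r$, where primes refer to the leader.

When the follower is first drawn, its preactivations are $\varepsilon q_r'+O(\varepsilon^3\eta)$, by (I2), (S2) and (S3). They have signs $d_r'$ and moduli at least $c\varepsilon\eta\ge c\varepsilon^{-7}$. The slopes are thus $\beta_{d_r'}+O(\varepsilon^2)$. Moreover $f_j-f_k\ge c\varepsilon\eta$ for all $k\ne j$, so $p_j=1-O(\varepsilon^2)$.

Up to $O(\varepsilon^2\eta)$, this step changes $q_r$ by $\eta\beta_-/b$ for types $(y,+)$ and $(j,-)$, by $-\eta\beta_+/b$ for types $(y,-)$ and $(j,+)$, and by zero for the other types. This is $-\frac\eta bv_{jy}[r]$.

Afterwards $\lambda_y\ge\eta/(2b)$, so (10) gives $M_k(s)\ge c\eta>\Gamma_s$ up to time $t$. By (8), all later steps change $q_r$ by $O(1)$ in total. ∎

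### C.5 Proof of Theorem 2.3

Let $t>t_0$ and assume $H(t-1)$. We show that $H(t)$ holds.

**The gates are fixed.** Let $t_0\le s<t$. Apply $A^\top$ to (6), and use Lemmas C.4 and C.5 together with (5). The fast followers contribute $\varepsilon^2\eta\,h_{k(r)}$ and the slow followers contribute $\varepsilon^2D_s\,h_{k(r)}$. The errors are $O(\varepsilon E_s)=O(\Theta_s)$. Hence
$$A^\top w_r(s)=\varepsilon^2R_s\,h_{k(r)}+\Delta_r(s)+O(\Theta_s).\tag{18}$$
The first term dominates. For each $\xi\in\Xi$, the preactivation $\langle w_r(s),\theta A\xi\rangle$ has the sign of $\langle h_{k(r)},\xi\rangle$ and modulus at least $c\theta\varepsilon^2R_s$.

In case (b), the slope is therefore exactly $g_{k(r)}(\xi)$. In case (a), the modulus is at least $c\varepsilon^5R_s\ge C_\phi\Gamma_s$, so the slope is $g_{k(r)}(\xi)+O(e^{-\Gamma_s})$. By (2), these errors have total effect $O(1)$ on $\Delta_r$. In both cases,
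$$\Delta_r(s)=a_rY_{k(r)}(s)+O(\Theta_0),\qquad t_0\le s\le t.\tag{19}$$
It remains to prove that $\|Y(t)\|=O(\Theta_t)$. Since $\Theta_t=\varepsilon^3R_t$, this gives $H(t)$ for small $\varepsilon$.

**The gated linear model.** Put $Z_k(s)=\frac1m\sum_{k(r)=k}a_rA^\top w_r(s)$. The signs cancel the first term of (18) up to $O(\varepsilon^4R_s)$. For $t_0\le s<t$ we get
$$Z(s)=Y(s)+O(\Theta_s),\qquad(f_y-f_j)(W_s;\theta A\xi)=\theta\langle Z(s),\psi_{\xi,j}\rangle+O(1).\tag{20}$$
The $O(1)$ term is absent in case (b). In case (a) it is dominated by $\theta\Theta_t\ge\Gamma_t\ge1$. So there is a constant $C_1\ge1$ such that
$$\langle Y(s),\psi_{\xi,j}\rangle>C_1\Theta_t\quad\Longrightarrow\quad p_j(W_s;\theta A\xi)\le e^{-\theta\Theta_t}.\tag{21}$$
The coefficients in (7) are at most $\eta\theta\le\Theta_t$. Thus Lemma B.1 applies to (7) with threshold $C_1\Theta_t$.

**Case (a).** By (21) and (2), the quantity $V$ of Lemma B.1, started at $t_0$, is at most $K\sum_s\eta e^{-\Gamma_s}\le K$. Hence $\|Y(t)\|=O(\Theta_t)$.

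**Case (b).** Since $\tau_t\ge1$, we have $\ln t\le\tau_t+\ln(1/\bar\eta)\le\tau_t/\bar\eta$. Therefore
$$\eta\ln t\le\hat\eta\tau_t\le\nu R_t^2=\varepsilon\Theta_t^2.\tag{22}$$
Let $\varrho=\min\{1,\theta\Theta_t\}$. By (22) and $\theta\le\varepsilon^4$, we have $\eta\theta/\Theta_t\le\varepsilon\varrho$.

At a time $i\in[t_0,t)$, the conditional mean of the increment (7) is $-\eta\theta\mu\nabla\mathcal L(\theta Z(i))$. Suppose $\|Y(i)\|>C_2\Theta_t$, where $C_2$ is a large constant. Then (3) and (20) give
$$\langle Y(i),\nabla\mathcal L(\theta Z(i))\rangle\ge\big(c\|Z(i)\|-C\Theta_t\big)\min\{1,\theta\|Z(i)\|\}\ge c\varrho\|Y(i)\|.$$
We use the inequality $\|Y+v\|\le\|Y\|+\langle Y,v\rangle/\|Y\|+\|v\|^2/(2\|Y\|)$. Its last term is $O(\eta^2\theta^2/\Theta_t)=O(\varepsilon\eta\theta\varrho)$ here, and $\mu\ge1/2$. Hence
$$\|Y(i+1)\|\le\|Y(i)\|+\eta\theta\,(X_i-c\varrho).\tag{23}$$

Let $s$ be the last time in $[t_0,t]$ with $\|Y(s)\|\le C_2\Theta_t$. If $s=t$, we are done. Otherwise put $N=t-s-1$. Summing (23) over $s<i<t$ and using (S4),
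$$C_2\Theta_t<\|Y(t)\|\le C_2\Theta_t+\eta\theta\big(2-c\varrho N+9\sqrt{N\ln t}\big).\tag{24}$$

- If $\varrho<1$, the last term of (24) is at most $C\eta\theta\ln t/\varrho=C\eta\ln t/\Theta_t$. By (22), this is $O(\Theta_t)$.
- If $\varrho=1$, then (24) forces $N=O(\ln t)$. Apply Lemma B.1 from time $s$. By (21) and (22),
$$V\le K(N+1)\,\eta\theta e^{-\theta\Theta_t}=O(\eta\ln t/\Theta_t)=O(\Theta_t).$$

In both cases $\|Y(t)\|=O(\Theta_t)$. This completes the induction, so (20) holds at every time $s\ge t_0$.

**The loss.** In case (a), Lemma C.1 provides at each such time a pair with $\langle Z(s),\psi_{\xi,j}\rangle\le0$. By (20), that target has a margin at most $C$, so $L(W_s)\ge\ln(1+e^{-C})/n$. This bound does not depend on $\eta$, $m$ or $s$. In case (b), (3) gives
$$L(W_s)\ge\mu\,\mathcal L(\theta Z(s))\ge(1-\delta)\ln K.$$
Since $t_0\le e^{\tau_*}(1+1/\eta)$, both claims follow.

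**Full-batch GD.** Here $\pi_s(x)$ is the frequency of $x$, so (S1), (S2) and (S4) hold deterministically. Condition (S3) was used only when $\eta>\varepsilon^{-8}$, which is excluded for $\eta\le\sigma$ and small $\varepsilon$. ∎

## D Proofs for the Convergence Criterion

### Proof of Theorem 3.1

*Polynomial time.* Let $(u_k)$ attain $\gamma_\alpha$, and put $V=(a_ru_{k(r)})_r$. Then $\|V\|^2\le m$, and $\langle\nabla f_k(W;x),V\rangle=\bar g_k\langle u_k,x\rangle$, where $\bar g_k\in[\alpha,1]$ is the average slope in class $k$. Apply Lemma B.2 with $\widehat W=0$, $\kappa=R$ and $\tilde\gamma=\gamma_\alpha$.

*Exponential time.* Index the distinct samples by $i$. They are nonzero, by separability. Since $\gamma_\alpha=0$, Gordan's theorem gives a vanishing convex combination of the vectors
$$(g\,e_{y_i}-g'e_j)\otimes x_i,\qquad j\ne y_i,\quad g,g'\in\{\alpha,1\}.$$
For each $i$ and $k$, let $g_{ik}\in[\alpha,1]$ be the weighted average of the gates multiplying $e_k\otimes x_i$ in this combination. Take $g_{ik}=1$ if their total weight is zero. Then a convex combination of the vectors
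$$\psi_{ij}=(g_{iy_i}e_{y_i}-g_{ij}e_j)\otimes x_i$$
also vanishes. So no $Y$ has $\langle Y,\psi_{ij}\rangle>0$ for all $i$ and $j\ne y_i$.

Choose vectors $h_k$ of norm at most $1/2$ such that all numbers $\langle h_k,x_i\rangle$ are distinct. Choose $\varrho\in(0,1/4]$ smaller than a third of the gaps between them. There is a smooth $\phi_1$ with $\phi_1(0)=0$ and $\alpha\le\phi_1'\le1$ such that $\phi_1'=g_{ik}$ within distance $\varrho$ of $\langle h_k,x_i\rangle$, and $\phi_1'$ is constant outside $[-1,1]$. It satisfies $|\phi_1(z)-z\phi_1'(z)|\le1$. Take
$$\phi(z)=R\,\phi_1(z/R),\qquad w_r(0)=Rh_{k(r)}.$$
This pair is $R$-bounded.

As long as $\|Y\|\le\varrho R$, the iterates have the form $w_r=Rh_{k(r)}+a_rY_{k(r)}$, the logits are $g_{ik}\langle Y_k,x_i\rangle$, and
$$Y(s+1)=Y(s)+\eta\sum_i\sum_{j\ne y_i}\pi_s(x_i)\,p_j(W_s;x_i)\,\psi_{ij},\qquad Y(0)=0.$$
Apply Lemma B.1 with $\Theta=2cR$. For $\eta t\le e^{cR}$ we have $V\le K\eta te^{-2cR}\le K$. Thus $\|Y(t)\|\le C_\Psi(2cR+K)\le\varrho R$, if $c$ is small and $R$ is large. By induction, this description holds for all such $t$, and some margin is nonpositive at each of these times. ∎

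### Proof of Corollary 3.2

*Item 1.* Take $u_1=-u_2=(w_1^*-w_2^*)/2$.

*Item 2.* Translate the triangle $w_1^*,w_2^*,w_3^*$ so that its incenter is the origin, and call the new vertices $u_k$. If the triangle is degenerate, move its middle vertex to the origin. The squared side lengths sum to at most $3\sum_k\|w_k^*\|^2=3$, so the perimeter is at most $3$. The equilateral triangle maximizes the inradius for a given perimeter, so the inradius is at most $1/(2\sqrt3)$.

For $j\ne y_i$, let $z=(1-s)u_{y_i}+su_j$ be the point where the incircle touches that side. Put $D=\langle u_{y_i}-u_j,x_i\rangle\ge\gamma$. For $g,g'\in\{\alpha,1\}$,
$$g\langle u_{y_i},x_i\rangle-g'\langle u_j,x_i\rangle=\big(gs+g'(1-s)\big)D+(g-g')\langle z,x_i\rangle\ge\alpha\gamma-\frac{1-\alpha}{2\sqrt3}>0.$$
Normalizing the $u_k$ gives $\gamma_\alpha>0$.

*Item 3.* Let $c_k$ be the unit vector at angle $2\pi k/3$, for $k\in\mathbb Z/3$. Define $\vartheta\in(\pi/6,\pi/3)$ by $\tan\vartheta=(1+2\alpha)/\sqrt3$, so that $\cos(2\pi/3-\vartheta)=\alpha\cos\vartheta$. Give label $k$ to the unit vectors $x_k^\pm$ at angles $2\pi k/3\pm\vartheta$.

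Take $w_k^*=c_k/\sqrt3$, and $w_k^*=0$ for any further class. The margin is $(1-\alpha)\cos\vartheta/\sqrt3\ge(1-\alpha)/(2\sqrt3)\ge\gamma$. On the other hand,
$$\alpha(x_k^++x_k^-)=x_{k-1}^++x_{k+1}^-.$$
So the six numbers $\alpha\langle u_k,x_k^\pm\rangle-\langle u_{k\pm1},x_k^\pm\rangle$ sum to zero for every choice of the $u_k$. Hence $\gamma_\alpha=0$. ∎

### Proof of Proposition 2.4

Let $\zeta m$ be the number of neurons with $|\langle w_r(0),x_i\rangle|\le T$ for some $i$. As $\rho\to\infty$, $\mathbb E\zeta\to0$ uniformly in $m$. For large $\rho$, we therefore have $\zeta\le\min\{\gamma/8,1/T\}$ with probability at least $1-\delta/2$. Condition on such an initialization.

Each neuron moves by at most one per step, so only these $\zeta m$ neurons can change their slopes before time $T$. By mirroring, the average slope in each class is initially $(1+\alpha)/2$ on every sample, and it stays within $\zeta$ of this value. The direction $V=(a_rw^*_{k(r)})_r$ thus has margin at least $\gamma/2-2\zeta\ge\gamma/4$.

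By homogeneity and $f(W_0;\cdot)=0$,
$$\big|f_k(W_t)-\langle\nabla f_k(W_t),W_t-W_0\rangle\big|=\big|\langle\nabla f_k(W_t)-\nabla f_k(W_0),W_0\rangle\big|\le\zeta T\le1.$$
Lemma B.2 with $\widehat W=W_0$ bounds the expected average loss by $O(\ln^2(KT)/(\gamma^2T))$. This is at most $\delta^2/2$ for large $T$, and Markov's inequality completes the proof. ∎
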